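# Sharp Order Bounds for Compositions with a Linear or Polynomial Last Step

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many compositions for a simple zero $\psi$ of a scalar function end with a step $z-f(z)/D$, where $D$ is formed before $f(z)$ is evaluated. We prove that, for deterministic methods without memory using $N\ge4$ evaluations, the maximal order of such a composition is $3\cdot2^{N-3}$. This is three quarters of the Kung–Traub bound, and it shows that the first sixth-order method of Deep and Argyros is optimal in this class. More generally, suppose that $n$ adaptive evaluations are followed by a polynomial of degree $d\ge1$ in any finite number of further evaluations, all chosen together. The maximal order is then $(d+2)2^{n-2}$, provided that $n\ge4$, or $n=3$ and $d=1$. We also prove that $n\ge k+2$ evaluations give $\psi,f'(\psi),\dots,f^{(k)}(\psi)$ simultaneously with maximal order $(k+2)2^{n-k-2}$. Order is required on all real entire functions, and derivatives of any order may be evaluated.

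**Keywords:** nonlinear equations; Homeier method; composition; order of convergence; Kung–Traub bound; efficiency

## 1. Introduction

Consider the problem of finding a simple real zero $\psi$ of the equation $f(x)=0$. A common way to raise the order of an iteration is to append a Newton step and replace the new derivative by a combination $D$ of values that are already known. The resulting composition ends with

$$\hat x=z-\frac{f(z)}{D}.\tag{1}$$

Kou and Li [1] applied this idea to Jarratt's method. With $J=\frac{3f'(y)+f'(x)}{6f'(y)-2f'(x)}$, they take

$$y=x-\frac23\frac{f(x)}{f'(x)},\qquad z=x-J\frac{f(x)}{f'(x)},\qquad D=\tfrac32Jf'(y)+\left(1-\tfrac32J\right)f'(x).\tag{2}$$

Four evaluations give order six. Sharma, Sharma and Bahl [2] reached the same order at the same cost from a method of Traub.

Deep and Argyros [3] started from Homeier's method and interpolated $f'$ linearly:

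$$y=x-\frac{f(x)}{f'(x)},\qquad z=x-\frac{f(x)}2\left(\frac1{f'(x)}+\frac1{f'(y)}\right),\qquad D=\frac{2f'(x)f'(y)+f'(y)^2-f'(x)^2}{2f'(y)}.\tag{3}$$

Here three evaluations give third-order approximations of both $\psi$ and $f'(\psi)$. The fourth evaluation again gives order six.

Kung and Traub [4] constructed methods of order $2^{n-1}$ with $n$ evaluations and conjectured that this is optimal without memory. Woźniakowski [5] proved the bound for Hermitian information, and Colbrook [6] proved it in general. Colbrook also treated evaluations made in groups. For $n$ single evaluations followed by a group of $\ell$, his bound is $(\ell+1)2^{n-1}$. Castro Marín [7] obtained a sharper bound than $2^{n-1}$ when at least two derivative values are used and every derivative node is also a function node. That condition fails for (2) and (3). None of these results excludes a composition (1) of order eight with four evaluations.

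Method (3) suggests two questions. How high can the order be if the last value enters linearly? How accurately can the zero and the derivatives at the zero be found together? We answer both, the first for polynomial dependence as well (with $n\ge4$ when the degree exceeds one). The two formulas, $(d+2)2^{n-2}$ and $(k+2)2^{n-k-2}$, reduce to the Kung–Traub bound at $d=0$ and $k=0$. Unlike the bound for groups, the first does not depend on $\ell$.

Two ideas come from earlier work. The passage to a single entire function follows Colbrook [6] and goes back to Brent, Winograd and Wolfe [8]. The idea of moving the zero away from finitely many exceptional points before each answer is also Colbrook's. We add a basis of undetected perturbations with bounds on all Taylor coefficients, and we use it to bound higher variations of the zero from below.

Section 2 contains definitions and three lemmas. Section 3 treats polynomial last steps, and Section 4 treats derivatives at the zero. Section 5 compares the bounds with existing methods, and Section 6 concludes.

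## 2. Preliminaries

An *evaluation* is one number $f^{(\nu)}(y)$ with $\nu\ge0$. The real point $y$ is its *node*.

**Definition 1.** *A method of type $(n,d)$ starts from a point $x$ and makes $n$ evaluations, each chosen from $x$ and the previous answers. From $x$ and these $n$ answers, it then chooses a finite list of further evaluations and a polynomial of total degree at most $d$. It returns the value of this polynomial at the further answers.*

The rules are deterministic and otherwise arbitrary. Where they are undefined, we extend them in any way. A composition (1) with $N$ evaluations has type $(N-1,1)$. Type $(n,0)$ means any method with $n$ evaluations, and for this type we also allow a vector as output.

**Definition 2.** *Let $T(f)=(T_0,\dots,T_k)=(\psi,f'(\psi),\dots,f^{(k)}(\psi))$. A method has orders $(p_0,\dots,p_k)$ if, for every real entire $f$ and every simple real zero $\psi$, its $i$-th output equals $T_i(f)+O(|x-\psi|^{p_i})$ as $x\to\psi$. The constants may depend on $f$ and $\psi$. When $k=0$, we speak of order $p=p_0$.*

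The efficiency index of a method of order $p$ with $N$ evaluations is $p^{1/N}$.

We write $A\lesssim B$ for $A=O(B)$ as $e\to0^+$, and $A\asymp B$ if also $B\lesssim A$. The symbol $[t^j]$ extracts a Taylor coefficient. Put

$$\rho_1=e,\qquad \rho_m=e^{2^{m-2}}\ (m\ge2),\qquad R_m=\rho_1\cdots\rho_m=e^{2^{m-1}}\ (m\ge1),\qquad R_m=1\ (m\le0).$$

We use Lagrange's formula: the small solution of $t+\varepsilon K(t)=0$ has the Taylor expansion

$$t=\sum_{j\ge1}\frac{(-\varepsilon)^j}{j}\,[t^{j-1}]K(t)^j.\tag{4}$$

The first lemma makes the constants in Definition 2 uniform on a family of polynomials.

**Lemma 1.** *Let a method have orders $(p_0,\dots,p_k)$, and fix integers $L,M\ge2$. There are real polynomials $f_0,w$ and a point $\psi_0$ with*

$$w(\psi_0)\ne0,\qquad f_0(t)=(t-\psi_0)w(t)+O\big((t-\psi_0)^M\big),\tag{5}$$

*and constants $c,C>0$, with the following property. Let $f=f_0+wq$, where $\deg q\le L$ and the coefficients of $q$ at $\psi_0$ are at most $c$ in modulus. Let $\psi$ be the zero of $f$ near $\psi_0$. If $0<|x-\psi|\le c$ and $\psi$ is not a node of the run from $x$, then the $i$-th error is at most $C|x-\psi|^{p_i}$ for every $i$.*

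**Proof.** Suppose that no triple satisfying (5) has this property. Start from $(f_0,w_0,\psi_0)=(t,1,0)$.

Given the triple with index $j-1$, there are $f_j=f_{j-1}+w_{j-1}q_j$, with $q_j$ arbitrarily small, and a point $x_j$ with the following properties. The zero $\psi_j$ of $f_j$ is not a node of the run from $x_j$, we have $0<|x_j-\psi_j|\le1/j$, and for some $i$ the $i$-th error exceeds $j|x_j-\psi_j|^{p_i}$.

Multiply $w_{j-1}$ by $(t-y)^{\nu+1}$ for every evaluation $f_j^{(\nu)}(y)$ in this run. The product $\tilde w$ does not vanish at $\psi_j$. Let $w_j$ be $\tilde w$ times the Taylor polynomial of degree $M$ of $f_j/((t-\psi_j)\tilde w)$ at $\psi_j$. Then $(f_j,w_j,\psi_j)$ satisfies (5).

Take the successive $q_j$ so small that $f_j$ converges locally uniformly to an entire function $f$ and $\psi_j$ converges to a simple zero $\psi$, with

$$|\psi-\psi_j|\le\tfrac12|x_j-\psi_j|,\qquad |T_i(f)-T_i(f_j)|\le|x_j-\psi_j|^{p_i}\quad\text{for all }i,j.$$

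The runs on $f$ and $f_j$ from $x_j$ coincide. So for each $j$, some error for $f$ exceeds $(j-1)|x_j-\psi_j|^{p_i}$. This contradicts Definition 2. □

Now fix a method of type $(n,d)$, with $n\ge2$ and orders $(p_0,\dots,p_k)$. Apply Lemma 1 with $L=n+d$ and $M>2^n+k+\max p_i$. Move the origin to $\psi_0$ and take $x=e$. For polynomials of degree at most $L$, put

$$\|q\|=\max\Big\{|q(0)|/e,\ \max_{j\ge1}|[t^j]q|\Big\}.$$

We call a polynomial $q$, depending on $e$, *admissible* if $\|q\|\lesssim1$.

If $\|F-t\|\le c$, the *run on $F$* means the run on $f=f_0+w\cdot(F-t)$. After decreasing $c$, the polynomial $F$ has a unique zero near $0$, of modulus at most $e/4$. By (5), $T(f)=T(wF)+O(e^{M-k})$. Hence

$$i\text{-th output}=T_i(wF)+O(e^{p_i})\quad\text{unless the zero of $f$ is a node.}\tag{6}$$

In a given run, let $\lambda_m(q)$ be the $m$-th evaluation applied to $wq$. Let $V_m$ be the common kernel of $\lambda_1,\dots,\lambda_m$ among polynomials of degree at most $L$. Adding an element of $V_m$ to $F$ changes neither the first $m$ answers nor the choice of the next evaluation.

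**Lemma 2.** *For small $e$, there are polynomials $F_0=t,F_1,\dots,F_n$ with $\|F_m-t\|\le c/2$, whose zeros satisfy $|\psi_m-\psi_{m-1}|\le\rho_m$. With $V_m$ taken from the run on $F_n$, the difference $F_m-F_{m-1}$ lies in $V_{m-1}$ and has degree at most $m-1$.*

*Moreover, let $a=\psi_l$ with $l\le n$. For each $m\le l$, the space $V_m$ contains polynomials $g_{m,j}$, $0\le j\le L-m$, such that*

$$g_{m,j}(a+t)=R_mt^j+\sum_{i\ge1}O(R_{m-i})\,t^{j+i}.\tag{7}$$

*Here $g_{0,j}=(t-a)^j$, and $g_{m+1,j}$ is a combination of $g_{m,0},\dots,g_{m,j+1}$ with bounded coefficients.*

**Proof.** Suppose that $F_m$ and the polynomials $g_j=g_{m,j}$, centred at $\psi_m$, have been constructed. Write $R=R_m$ and $\rho=\rho_{m+1}\le R$.

*Changing the centre.* The polynomials $g_j(\psi_m+Rs)/R^{j+1}=s^j+\cdots$ have bounded coefficients. For $|s|\le\varepsilon$, the leading principal minors of their matrix of Taylor coefficients at $s$ are therefore $1+O(\varepsilon)$. Fix a small $\varepsilon$, independent of $e$. For $|a-\psi_m|\le\varepsilon R$, there is then a unique combination

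$$P_j(\cdot\,;a)=g_j+\sum_{l<j}c_{jl}(a)g_l\qquad\text{with}\qquad P_j(a+t;a)=\gamma_j(a)t^j+O(t^{j+1}).$$

The $c_{jl}$ are rational functions of bounded degree, $c_{jl}(a)=O(R^{j-l})$, and $\gamma_j(a)\asymp R$. The coefficients of $P_j$ at $a$ differ from those of $g_j$ at $\psi_m$ by $O(R)$. Thus $RP_j/\gamma_j$ satisfies (7) at $a$. This triangular change of basis and its inverse are bounded.

*Imposing the next evaluation.* The polynomial $\partial_aP_{j+1}$ lies in the span of $g_0,\dots,g_j$ and begins with $-(j+1)\gamma_{j+1}(t-a)^j$. Hence it is a multiple of $P_j$. The functional $\lambda_{m+1}$ is already determined by $F_m$, and the rational functions $\mu_j(a)=\lambda_{m+1}(P_j(\cdot\,;a))$ satisfy

$$\mu_{j+1}'=-(j+1)\frac{\gamma_{j+1}}{\gamma_j}\,\mu_j.\tag{8}$$

Those $\mu_j$ that are not identically zero have a bounded number of complex zeros and poles. Choose a real $a$ with $|a-\psi_m|\le\varepsilon_{m+1}\rho$ at distance $\gtrsim\rho$ from all of them, where $\varepsilon_{m+1}$ is a small constant. Logarithmic differentiation and (8) give $|\mu_j(a)|\lesssim|\mu_{j+1}(a)|/\rho$.

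Put $\theta_j=\mu_j(a)/\mu_{j+1}(a)$. If $\mu_{j+1}\equiv0$, then $\mu_j\equiv0$, and we put $\theta_j=0$. Define

$$g_{m+1,j}=\frac{\rho R}{\gamma_j(a)}\big(P_j-\theta_jP_{j+1}\big)\in V_{m+1}.$$

Since $\rho\theta_j=O(1)$, this is a bounded combination of $g_0,\dots,g_{j+1}$. Its coefficient of index $j$ at $a$ is $R_{m+1}$. Its coefficient of index $j+i$ is $O(\rho R_{m-i}+R_{m+1-i})=O(R_{m+1-i})$. This proves (7) at level $m+1$.

*Moving the zero.* Set $F_{m+1}=F_m-F_m(a)g_0/g_0(a)$ and $\psi_{m+1}=a$. Then $\|F_{m+1}-F_m\|\lesssim\varepsilon_{m+1}$, with a constant fixed at the earlier levels. Choose $\varepsilon_1,\varepsilon_2,\dots$ successively small enough. Then $\|F_m-t\|\le c/2$ for all $m$, and every later zero lies in the range where the centre of each earlier basis can be changed. □

**Remark 1.** The span of $g_{m+1,0},\dots,g_{m+1,j}$ does not depend on the choice of $a$. It is the kernel of $\lambda_{m+1}$ in the span of $g_0,\dots,g_{j+1}$, unless $\lambda_{m+1}$ vanishes there, in which case it is the span of $g_0,\dots,g_j$. We may therefore also keep $\psi_{m+1}$ at distance $\gtrsim\rho_{m+1}$ from a bounded number of complex points determined by these spans.

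For a polynomial $q$, write $q_j=[t^j]q(a+t)$ and $|q|_\eta=\max_j|q_j|\eta^j$. For $m\ge2$ we have $R_{m-i}\le R_m\rho_m^{-i}$. So for $0<\eta\le\rho_m$,

$$g_{m,j}(a+\eta s)=R_m\eta^j\Big(s^j+\sum_{i\ge1}O\big((\eta/\rho_m)^i\big)s^{j+i}\Big).\tag{9}$$

By triangularity, every $q=\sum_{j\le J}\alpha_jg_{m,j}$ satisfies

$$|q|_\eta\asymp\max_{j\le J}|q_j|\eta^j\asymp R_m\max_{j\le J}|\alpha_j|\eta^j\qquad(m\ge2,\ \eta\le\rho_m).\tag{10}$$

**Lemma 3.** *Let $F$ be $F_{n-1}$ or $F_n$. Let $q\in V_n$ and $g\in V_{n-1}$ be admissible. For $j\ge d+1$, $l\in\{0,1\}$ and every $p_i'<p_i$,*

$$\partial_\sigma^j\partial_\tau^l\,T_i\big(w(F+\sigma q+\tau g)\big)\Big|_{\sigma=\tau=0}=O(e^{p_i'}).$$

**Proof.** Let $a$ be the zero of $F$. The expression is linear in $g$ or independent of it. By using $g_{n-1,0}$ and one of $g\pm g_{n-1,0}$, we may assume that $|g(a)|\ge R_{n-1}$. We may also assume that $q\ne0$. Let $(\sigma,\tau)$ range over a small square independent of $e$, and let $f_{\sigma,\tau}$ be the function on which the method is run.

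For fixed $\tau$, the first $n$ answers do not depend on $\sigma$. Hence all nodes are fixed, and the output is a polynomial in $\sigma$ of degree at most $d$.

The zero of $f_{0,0}$ is $a+O(e^M)$, so $g$ does not vanish there. Consequently, different values of $\tau$ give different zeros of $f_{0,\tau}$. For all but finitely many $\tau$, the polynomial $q$ does not vanish at this zero. For such $\tau$, different values of $\sigma$ give different zeros of $f_{\sigma,\tau}$, and only finitely many of these are nodes.

Let $Z(\sigma,\tau)$ be $T_i(w(F+\sigma q+\tau g))$ minus its interpolation polynomial in $\sigma$ at $d+1$ fixed points. By (6) and continuity, $Z=O(e^{p_i})$ on the whole square. Each derivative of $Z$ is bounded independently of $e$. The interpolation inequality on a square [9],

$$\|\partial^\alpha Z\|_\infty\le C_N\|Z\|_\infty^{1-|\alpha|/N}\|Z\|_{C^N}^{|\alpha|/N}\qquad(|\alpha|<N),$$

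gives the assertion when $N$ is large. □

## 3. Development of Optimal Compositions with a Polynomial Last Step

We begin with the direct-interpolation form of the Kung–Traub construction [4]. Put $x_1=x_2=x$ and evaluate $f(x)$ and $f'(x)$. For $i\ge2$, let $H_i$ be the Hermite interpolant of $f$ at $x_1,\dots,x_i$, and let $x_{i+1}$ be its real zero nearest to $x$. Each new node costs one function value. If a node is a zero of $f$, it is returned.

After $n$ evaluations, put $z=x_{n+1}$, $D=H_n'(z)$ and $K(t)=f(z+t)/D-t$. The new iterate is

$$\hat x=z+\sum_{j=1}^d\frac{(-1)^j}{j}[t^{j-1}]K(t)^j.\tag{11}$$

This is a polynomial of degree at most $d$ in $f(z),\dots,f^{(d-1)}(z)$. For $d=1$ it is (1).

**Theorem 1.** *Let $f$ be smooth near a simple zero $\psi$, and let $n\ge2$ and $d\ge1$. With $e=|x-\psi|$,*

$$z-\psi=O(e^{2^{n-1}}),\qquad D-f'(\psi)=O(e^{2^{n-2}}),\qquad \hat x-\psi=O(e^{(d+2)2^{n-2}}).$$

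**Proof.** Let $\omega_i(t)=\prod_{l\le i}(t-x_l)$. Then $f-H_i=\omega_i\,f[x_1,\dots,x_i,t]$. The polynomial $H_i$ has bounded coefficients, and $H_i'(\psi)\to f'(\psi)$. Hence

$$|x_{i+1}-\psi|\lesssim|\omega_i(\psi)|.\tag{12}$$

By induction, $|x_i-\psi|\lesssim\rho_i$. With $\rho=\rho_n$, this gives $z-\psi=O(\rho^2)$ and $D-f'(z)=O(R_n/\rho_n)=O(\rho)$.

It follows that $U(s)=K(\rho s)/\rho^2$ and its derivatives are bounded on $|s|\le1$. The equation $f(z+\rho s)=0$ reads $s+\rho U(s)=0$. Truncating (4) after $d$ terms gives $s$ with error $O(\rho^{d+1})$, and the resulting value of $z+\rho s$ is (11). □

The next theorem shows that no other choice of evaluations or coefficients does better.

**Theorem 2.** *Let $n\ge4$ and $d\ge1$, or let $n=3$ and $d=1$. Every method of type $(n,d)$ has order at most $(d+2)2^{n-2}$.*

**Proof.** Suppose that the order is larger. Put $\rho=\rho_n=R_{n-1}$. We let $e\to0$ along a sequence and pass to subsequences when needed.

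*Step 1: consequences of the order.* Let $F$, $q$ and $g$ be as in Lemma 3, and let $a$ be the zero of $F$. Define

$$E(t)=\frac{F(a+t)}t,\qquad Q(t)=\frac{q(a+t)}{E(t)},\qquad G(t)=\frac{g(a+t)}{E(t)}.$$

Here $E(0)\asymp1$, and each Taylor coefficient of $1/E$ is bounded. The zero of $F+\sigma q+\tau g$ is $a+t$, where $t+\sigma Q+\tau G=0$. By (4) and Lemma 3,

$$[t^d]Q^{d+1}=o(\rho^{d+2}),\tag{13}$$

$$[t^{d+1}]Q^{d+1}G=o(\rho^{d+2}),\tag{14}$$

$$[t^{d+1}]Q^{d+2}=o(\rho^{d+2}).\tag{15}$$

Taking $g=g_{n-1,d+1}$ in (14) gives

$$q(a)=o(\rho)\quad\text{for every admissible }q\in V_n.\tag{16}$$

Unless stated otherwise, we use $F=F_n$ and $a=\psi_n$.

*Step 2: a perturbation with a quadratic limit.* Let $n\ge4$ and $h=\rho_{n-2}$. Then $R_{n-3}=h$, $R_{n-2}=\rho_{n-1}=h^2$ and $\rho=h^4$. Take the multiple $q$ of $g_{n,0}$ for which

$$q=\sum_{j=0}^2\alpha_jg_{n-2,j}=\beta_0g_{n-1,0}+\beta_1g_{n-1,1},\qquad\max|\alpha_j|=1.$$

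It is admissible, $q_0\neq0$, and $\max|\beta_j|\gtrsim1$ by Lemma 2.

Let $\delta$ be the supremum of all $\eta$ with $|q|_\eta=|q_0|$. By (10), $|q|_\eta\gtrsim h^2\eta^2$ for $\eta\le h$. Since $q_0=o(h^4)$ by (16), we obtain

$$\delta=o(h),\qquad |q_0|\gtrsim h^2\delta^2.\tag{17}$$

We also have

$$\delta\gtrsim\rho,\qquad |q_0|\gtrsim\rho\delta.\tag{18}$$

The first bound follows from (9) for $g_{n,0}$. The second follows from (17) when $\delta\ge h^2$, and from (10) at level $n-1$ when $\delta\le h^2$.

By (9), (10) and $\delta=o(h)$, the coefficients of index at least three in $q(a+\delta s)/q_0$ tend to zero. Thus, coefficientwise along a subsequence,

$$Q(\delta s)/Q_0\to u(s)=1+b_1s+b_2s^2,\qquad \max(|b_1|,|b_2|)=1.$$

Write $u^{d+1}=\sum y_js^j$. Then

$$C_j:=[t^j]Q^{d+1}=Q_0^{d+1}\delta^{-j}\big(y_j+o(1)\big).$$

Comparing coefficients in $u\,(u^{d+1})'=(d+1)u'u^{d+1}$ gives

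$$(j+1)y_{j+1}=(d+1-j)b_1y_j+(2d+3-j)b_2y_{j-1}.\tag{19}$$

The numbers $y_d$ and $y_{d+1}$ cannot both vanish. If $b_2\ne0$, then (19), read downwards, would give $y_0=0$. If $b_2=0$, then $y_d=(d+1)b_1^d\ne0$.

*Step 3: both numbers vanish.* By (18), $|q_0|^{d+1}\delta^{-d}\gtrsim\rho^{d+2}$. So (13) gives $y_d=0$.

Suppose first that $\delta=o(h^{3/2})$. Take $g=g_{n-1,0}$, so that $G_0\asymp\rho$, $G_2=O(h)$ and each $G_j=O(1)$. The left side of (14) is $\sum_jG_jC_{d+1-j}$. The term $j=1$ is $o(\rho^{d+2})$ by (13). For $j\ge2$ we have $G_j\delta^j=o(\rho)$. Therefore

$$G_0\,(Q_0/\delta)^{d+1}\big(y_{d+1}+o(1)\big)=o(\rho^{d+2}),$$

and (18) gives $y_{d+1}=0$.

Suppose instead that $\delta\gtrsim h^{3/2}$. By (17) and $d\ge1$,

$$|q_0|^{d+2}\delta^{-d-1}\gtrsim h^{2d+4}\delta^{d+3}\gtrsim h^{(7d+17)/2}\ge\rho^{d+2}.$$

So (15) gives $[s^{d+1}]u^{d+2}=0$, that is, $y_{d+1}+b_2y_{d-1}=0$. Equation (19) with $j=d$ gives $(d+1)y_{d+1}=(d+3)b_2y_{d-1}$. Again $y_{d+1}=0$. This contradiction proves the theorem for $n\ge4$.

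*Step 4: the case $n=3$, $d=1$.* Now $\rho=e^2$. We add one requirement to the choice of $\psi_2$, as Remark 1 allows.

Suppose that $g_{2,0}$ is a multiple of a monic quadratic $v$, and that the span of $g_{2,0},g_{2,1}$ contains a monic cubic $q$. The polynomial

$$\Phi=v'(vq''+q)-3vq'\tag{20}$$

does not change when a multiple of $v$ is added to $q$. So it depends only on these spans. With $\xi=v'(t)/2$, write $v=\xi^2-\gamma$ and, modulo $v$, $q=\xi^3+A\xi+B$. Then

$$\Phi=5\xi^4-(A+3\gamma)\xi^2+2B\xi+3A\gamma.$$

We keep $\psi_2$ at distance $\gtrsim e$ from the four zeros of $\Phi$. Their mean is the critical point of $v$, so one of them is at distance at least $|v'(\psi_2)|/2$ from $\psi_2$. Hence

$$|\Phi(\psi_2)|\gtrsim e^3\max\{e,|v'(\psi_2)|\}.\tag{21}$$

Now let $q$ be $g_{3,0}$, scaled so that $\max_j|q_j|=1$. It has degree at most three. If $|q_0|\gtrsim e^2$, an admissible multiple of $q$ would violate (16). So $q_0=o(e^2)$, and $q$ is admissible. Define $\delta$ as in Step 2. Then $|q_0|\ge\delta^3$, and $\delta\gtrsim\rho$ by (9).

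If $\delta=o(e)$, then (10) at level two gives $|q_0|\gtrsim e^2\delta$. So (18) holds, $\delta^3=o(|q_0|)$, and the limit $u$ is again nonconstant of degree at most two. Also $G_2\delta^2=o(\rho)$ for $g=g_{2,0}$. The first case of Step 3 then applies and gives a contradiction.

We may thus assume that $\delta\gtrsim e$. Switch to $F=F_2$ and $a=\psi_2$, with the bases centred at $\psi_2$. Since $|\psi_3-\psi_2|=o(\delta)$, we have $|q(a)|\gtrsim e^3$. The polynomial $F_2$ is affine, so $E$ is constant. Equations (13) and (14) give

$$q'(a)=o(e^3),\qquad q''(a)g(a)+\tfrac12q(a)g''(a)=o(e^3)\tag{22}$$

for every admissible $g\in V_2$. Equation (15) gives $q''(a)=o(1)$. So the cubic coefficient of $q$ has modulus $1+o(1)$, and we rescale $q$ to be monic.

Choose $\tilde q=\alpha g_{2,2}+\beta g_{2,1}\in V_3$ with $\max(|\alpha|,|\beta|)=1$. Since $\tilde q(a)=0$, the relations (22) also hold for $q+\tilde q$. Subtracting the first relations gives $\beta=o(e)$, and then $|\tilde q''(a)|\asymp e^2$ by (7). Subtracting the second relations gives

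$$g(a)=o(e)\quad\text{for every admissible }g\in V_2.$$

Scale $g_{2,0}$ to a polynomial $v$ whose largest coefficient at $a$ has modulus one. The last estimate, applied to multiples of $v$, gives $v(a)=o(e)$. By (7), $|v'(a)|\lesssim|v(a)|/e=o(1)$. So $v$ is admissible and, up to sign, a monic quadratic. Thus (21) applies. But (20) and (22) give

$$\Phi(a)=v'(a)\,o(e^3)+o(e^4),$$

which contradicts (21). □

**Corollary 1.** *For $N\ge4$, the maximal order of a method with $N$ evaluations whose output is affine in the last answer is $3\cdot2^{N-3}$. It is attained by a composition of the form (1).*

## 4. Development of Optimal Approximations to the Zero and Its Derivatives

The first three evaluations in (3) give $\psi$ and $f'(\psi)$ to the same order. We extend this pattern to $k\ge1$ derivatives and $n\ge k+2$ evaluations.

Put $m=n-k$. Construct $H_m$ and $\omega=\omega_m$ as in Section 3, and set $B_0=H_m$. For $j=1,\dots,k$, let $y_j$ be the real zero of $B_{j-1}$ nearest to $x$, evaluate $f^{(j)}(y_j)$, and define $B_j$ by

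$$B_j=H_m+\omega S_j,\qquad \deg S_j<j,\qquad B_j^{(i)}(y_i)=f^{(i)}(y_i)\quad(1\le i\le j).\tag{23}$$

The method returns the real zero $z$ of $B_k$ nearest to $x$, together with $B_k'(z),\dots,B_k^{(k)}(z)$. If some $x_i$ is a zero of $f$, the $k$ derivatives are evaluated there instead.

**Theorem 3.** *Let $f$ be smooth near a simple zero $\psi$, and let $k\ge1$ and $n\ge k+2$. For small $e=|x-\psi|$, method (23) is well defined, and all $k+1$ errors are $O(e^{(k+2)2^{n-k-2}})$.*

**Proof.** We may assume that no $x_i$ equals $\psi$. Put $\rho=\rho_m$ and $\eta=x_m-\psi$. By (12), $|\eta|\lesssim\rho$ and $|\omega(\psi)/\eta|\lesssim\rho$. Also

$$\hat\omega(s):=\omega(\psi+\eta s)/\omega(\psi)\to(1-s)^\nu,$$

where $\nu=2$ if $m=2$ and $\nu=1$ otherwise.

We show by induction that $B_j$ exists, has bounded coefficients, and satisfies

$$(f-B_j)(\psi+\eta s)=\omega(\psi)\eta^jZ_j(s),\tag{24}$$

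where $Z_j$ and its derivatives are bounded on $|s|\le1$. This holds for $j=0$. Whenever it holds, $B_j'(\psi)\to f'(\psi)$, and the zero of $B_j$ near $\psi$ has error $O(\omega(\psi)\eta^j)$. This error is both $O(\rho^{j+2})$ and $o(\eta)$.

For the inductive step, let $\Gamma$ be the Taylor polynomial of degree $j-1$ of $f[x_1,\dots,x_m,t]$ at $\psi$. With $t=\psi+\eta s$, write this divided difference as $\Gamma+\eta^jY(s)$, and write $S_j=\Gamma+\eta^j\hat S(s)$. The function $Y$ and its derivatives are bounded. The conditions in (23) become

$$(\hat\omega\hat S)^{(i)}(s_i)=(\hat\omega Y)^{(i)}(s_i),\qquad s_i=(y_i-\psi)/\eta\to0\qquad(1\le i\le j).$$

The limiting homogeneous system says that $\hat S=C(1-s)^{-\nu}+O(s^{j+1})$ for a constant $C$. Since $\deg\hat S<j$ and $[s^j](1-s)^{-\nu}\ne0$, it has only the zero solution. So for small $e$, the polynomial $\hat S$ exists and is bounded, and (24) holds with $Z_j=\hat\omega(Y-\hat S)$.

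In particular, $|y_i-\psi|\lesssim\rho^{i+1}$ and $|z-\psi|\lesssim\rho^{k+2}$. Put $\Delta=f-B_k$. By (24), $\Delta^{(k+1)}=O(\rho)$ on $|t-\psi|\le|\eta|$. For $1\le i\le k$, Taylor's formula gives

$$0=\Delta^{(i)}(y_i)=\sum_{l=i}^k\Delta^{(l)}(\psi)\frac{(y_i-\psi)^{l-i}}{(l-i)!}+O\big(\rho^{1+(i+1)(k+1-i)}\big).$$

Since $(i+1)(k+1-i)\ge k+1$, downward induction on $i$ yields $\Delta^{(i)}(\psi)=O(\rho^{k+2})$. Hence $B_k^{(i)}(z)-f^{(i)}(\psi)=O(\rho^{k+2})$. □

**Theorem 4.** *Let a method with $n\ge k+2$ evaluations have orders $(p_0,\dots,p_k)$.*

*(i) Then $\min_ip_i\le(k+2)2^{n-k-2}$.*

*(ii) If $k=1$ and $p_0\ge p_1$, then, componentwise,*

$$(p_0,p_1)\le(2^{n-1},\,2^{n-2})\qquad\text{or}\qquad(p_0,p_1)\le(3\cdot2^{n-3},\,3\cdot2^{n-3}).$$

*Both pairs are attained.*

**Proof.** Take $F=F_n$ and $a=\psi_n$. For an admissible $q\in V_n$, the derivatives of $T(w(F+\sigma q))$ at $\sigma=0$ are

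$$\partial_\sigma T_0=-\frac{q(a)}{F'(a)},\qquad \partial_\sigma T_i=(wq)^{(i)}(a)+(wF)^{(i+1)}(a)\,\partial_\sigma T_0\quad(i\ge1).$$

Since $w(0)\neq0$, Lemma 3 gives

$$q_i=O(e^{p'})\qquad\text{for every }p'<\min(p_0,\dots,p_i).\tag{25}$$

(i) Put $m=n-k$. The last $k$ evaluations annihilate some $q=\sum_{j\le k}\alpha_jg_{m,j}$ with $\max|\alpha_j|=1$. By (10) with $\eta=\rho_m$,

$$\max_{i\le k}|q_i|\gtrsim R_m\rho_m^k=\rho_m^{k+2}.$$

Comparison with (25) proves (i).

(ii) Taking $q=g_{n,0}$ in (25) gives $p_0\le2^{n-1}$. Suppose that $p_0>3\cdot2^{n-3}$, and put $r=e^{2^{n-3}}$. Choose $q=\alpha_0g_{n-1,0}+\alpha_1g_{n-1,1}\in V_n$ with $\max|\alpha_j|=1$. By (7),

$$q_0=\alpha_0r^2,\qquad q_1=\alpha_1r^2+O(\alpha_0r).$$

From (25), $\alpha_0=o(r)$. Hence $|q_1|\asymp r^2$, and $p_1\le2^{n-2}$. The first pair is attained by $(z,D)$ in Theorem 1, and the second by Theorem 3. □

Following either optimal pair by the step (1) gives order $p_0+p_1=3\cdot2^{n-2}$. Both pairs therefore lead to compositions that attain the bound of Corollary 1.

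## 5. Comparison with Existing Methods

Table 1 lists exact maximal orders. The first row is from [4,6], and the others follow from Sections 3 and 4.

**Table 1.** Maximal order with $N$ evaluations.

| Problem | $N=4$ | $N=5$ | $N=6$ | $N\ge4$ |
|---|---|---|---|---|
| $\psi$, unrestricted | 8 | 16 | 32 | $2^{N-1}$ |
| $\psi$, output affine in the last answer | 6 | 12 | 24 | $3\cdot2^{N-3}$ |
| $\psi$ and $f'(\psi)$ | 6 | 12 | 24 | $3\cdot2^{N-3}$ |
| $\psi$, $f'(\psi)$ and $f''(\psi)$ | 4 | 8 | 16 | $2^{N-2}$ |

The compositions (2) and (3) attain the bound for $N=4$. Their efficiency index $6^{1/4}\approx1.565$ cannot be improved within the form (1) at that cost. By Theorem 2, their order would not rise even if $f(z)/D$ were replaced by a linear combination of any number of new values, chosen from the first three answers. By Theorem 4, the pair $(z,D)$ in (3) is also optimal for three evaluations.

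The second method of [3] has order six with five evaluations. It contains $f(z)$ in a denominator, so Corollary 1 does not apply to it. At the same cost, (11) with $n=4$ and $d=1$ has order twelve and efficiency index $12^{1/5}\approx1.644$.

The linearity of the last step is what holds (3) at order six. Write $e=x-\psi$ and $a_j=f^{(j)}(\psi)/(j!f'(\psi))$. The error equations (18) and (13) of [3] give

$$z-\psi=\tfrac12a_3e^3+O(e^4),\qquad \hat x-\psi=-\tfrac54a_2a_3^2e^6+O(e^7).$$

Since $\frac{f'(y)-f'(x)}{(y-x)f'(x)}=2a_2+O(e)$, the corrected iterate

$$\hat x+\frac52\,\frac{f'(y)-f'(x)}{(y-x)f'(x)}\left(\frac{f(z)}{D}\right)^2$$

has order at least seven. It uses the same four values and is quadratic in the last one.

## 6. Conclusions

For deterministic scalar methods without memory and with at least four evaluations, a final Newton step whose slope is fixed before the last evaluation reaches exactly three quarters of the Kung–Traub order. After $n\ge4$ adaptive evaluations, each additional degree in a polynomial last step adds exactly $2^{n-2}$ to the maximal order, however many values are taken together in that step. Computing $k$ derivatives along with the zero, all to the same order, multiplies the maximal order by $(k+2)/2^{k+1}$ when $n\ge k+2$.

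The upper bound of Theorem 2 is not proved here for $n=3$ with $d\ge2$. We also leave open the maximal order for $f'(\psi)$ alone, when no accuracy is required for the zero.

## References

1. Kou, J.; Li, Y. An improvement of the Jarratt method. *Appl. Math. Comput.* **2007**, *189*, 1816–1821.
2. Sharma, J.R.; Sharma, R.; Bahl, A. An improved Newton–Traub composition for solving systems of nonlinear equations. *Appl. Math. Comput.* **2016**, *290*, 98–110.
3. Deep, G.; Argyros, I.K. Improved higher order compositions for nonlinear equations. *Foundations* **2023**, *3*, 25–36.
4. Kung, H.T.; Traub, J.F. Optimal order of one-point and multipoint iteration. *J. ACM* **1974**, *21*, 643–651.
5. Woźniakowski, H. Maximal order of multipoint iterations using $n$ evaluations. In *Analytic Computational Complexity*; Academic Press: New York, NY, USA, 1976.
6. Colbrook, M.J. Adversarial Wronskians: A proof of the Kung–Traub conjecture. *arXiv* **2026**, arXiv:2610.40660.
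7. Castro Marín, R.A. Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations. *arXiv* **2026**, arXiv:2611.08801.
8. Brent, R.; Winograd, S.; Wolfe, P. Optimal iterative processes for root-finding. *Numer. Math.* **1973**, *20*, 327–341.
9. Nirenberg, L. On elliptic partial differential equations. *Ann. Scuola Norm. Sup. Pisa* **1959**, *13*, 115–162.
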